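# How far can screening go? A sharp trade-off between matrix–vector products and inference efficiency in Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid orthogonalization gives efficient inference in the presence of many strong signals, possibly far more than $n/\log p$, provided that a screening step has located them. We study how much screening can deliver. We consider procedures that reach the design only through $T$ adaptive products $X^\top u$ and $p^{o(1)}$ products $Xw$, with no other limit on computation. Suppose the design is Gaussian with bounded spectrum, $\log n\ll\log p\ll n$, and the sparsity $s$ and signal-to-noise ratio are $p^{o(1)}$. For every list of signal sizes, we prove an unconditional lower bound on the asymptotic variance for one coefficient. For independent covariates, $s\ll n/\log n$ and $T\gg s$, the bound is attained up to an arbitrarily small change in its constants. In that case, if $s\log p/n\to\tau$ and $T/n\to\lambda$, the minimax variance is the oracle variance times the root $t$ of
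$$(1-\lambda)(1-1/t)+\lambda\log t=2\tau .$$
In the setting of Li, Zheng, Zhou and Zhu, no procedure with $T=o(n/\log n)$ can guarantee sure screening of more than $(1+o(1))\,n/(2\log p)$ strong signals, however sparse the precision matrix is.

## 1 Introduction

Inference for one coefficient of a high-dimensional regression depends on how well the other coefficients can be removed. With unknown design covariance, de-biasing [25] needs $s=o(\sqrt n/\log p)$ nonzero coefficients, which is in general unavoidable [3]. With known covariance, efficient inference extends to $s=o(n/\log p)$ [2].

Li, Zheng, Zhou and Zhu [12] go further by treating strong signals separately. Their hybrid orthogonalization (HOT) projects out a pre-screened set exactly. If this set contains all $s_1$ strong signals, the HOT test is efficient for $s_1=o\{\max(n/\log p,\,n/s_0)\}$, where $s_0$ is the row sparsity of the precision matrix. The second range extends beyond the sparsity that permits consistent estimation. To find the signals there, they recommend screening methods such as SIS [5] and HOLP [24], iterated if necessary.

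This raises two questions. How many strong signals can screening find when $s\log p$ is not small compared with $n$? When it fails, how much efficiency must any subsequent test lose?

For procedures with unlimited access to the data, related questions have been studied. Verzelen [22] showed that minimax risks grow exponentially in $s\log(p/s)/n$ and that dimension reduction breaks down. Reeves, Xu and Zadik [16] found the sharp all-or-nothing threshold for equal signals. Luneau, Barbier and Macris [13] found a sequence of such transitions for discrete priors. These results do not distinguish screening from exhaustive search.

On the algorithmic side, the lasso and orthogonal matching pursuit succeed at $n\approx2s\log p$ [6, 23], and successive decoders exploit unequal signal sizes [7, 10]. Evidence that the threshold $2s\log p$ is hard to beat comes from the overlap gap property [8] and from low-degree polynomials [1]. Sharp unconditional bounds for first-order methods are known for a bounded number of iterations with $p\asymp n$ [4]. Lower bounds on the order of the number of matrix–vector products are known for principal components and other matrix problems [15, 18, 20].

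Our starting point is that linear screening methods use the full design through one operation: correlating all $p$ columns with a vector. We count these operations and find the best possible efficiency as a function of their number.

### 1.1 Contributions and organization

All results concern Gaussian designs and errors. The lower bounds assume $\log n\ll\log p\ll n$, which includes the scaling $\log p\asymp n^\xi$ of [12]. They also assume that the sparsity, the signal-to-noise ratio and the number of products $Xw$ are $p^{o(1)}$.

1. For every budget $T$, every list of signal sizes and every covariance with bounded spectrum, we identify a group of signals that can be placed so that none of them is found. These signals then act as extra noise for all tests and estimators (Theorem 1). No complexity conjecture is used.
2. For independent covariates, $s\log n=o(n)$ and $T\gg s$, we give a screening rule after which exact orthogonalization attains the bound. It does not need the signal sizes (Theorem 2).
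3. For independent covariates, we deduce the exact minimax variance (Corollary 1). We also deduce the first-order number of strong signals, in the sense of [12], whose recovery can be guaranteed (Corollary 2).

The formulas at $T=n$ and at small $T$ have antecedents in the work cited above. To our knowledge, the lower bound for all adaptive procedures with $T<n$ and the exact curve between the two ends are new.

Section 2 describes the model and the procedure, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the E-companion.

### 1.2 Notation

We write $[k]=\{1,\dots,k\}$, $e_i$ for a coordinate vector, and $\|\cdot\|$ for the Euclidean or operator norm. The matrix $X_S$ consists of the columns in $S$. The projections onto a subspace $\mathcal U$ and its orthogonal complement are $P_{\mathcal U}$ and $P_{\mathcal U}^\perp$. The standard normal distribution function is $\Phi$. Throughout,
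$$\mu=2(\log p)/n,\qquad h(x)=x-1-\log x .$$
Limits are taken as $n\to\infty$.

## 2 Screening with a limited number of scans

### 2.1 Setup and motivation

Consider the model
$$y=\theta x_0+X\beta+\varepsilon .\tag{1}$$
Here $\theta$ is the coefficient of interest, $X$ is $n\times p$, $x_0\sim N(0,I_n)$ and $\varepsilon\sim N(0,\sigma^2I_n)$. The variables $x_0$, $X$ and $\varepsilon$ are independent.

A correlated target $x_j=X\omega+\phi_{jj}^{-1/2}x_0$, as in [12], gives (1) with $\theta=\phi_{jj}^{-1/2}\beta_j$ and $\beta=\beta_{-j}+\beta_j\omega$. Disclosing $\omega$ can only help. Our lower bounds therefore apply to that reduced form, with variances multiplied by $\phi_{jj}$.

**Definition 1.** A *scan* returns $X^\top u$ for a chosen $u\in\mathbb R^n$. A *probe* returns $Xw$ for a chosen $w\in\mathbb R^p$. A *$(T,R)$-procedure* sees $(y,x_0)$ and makes at most $T\le n$ scans and $R$ probes. Its queries and output are arbitrary measurable, possibly randomized, functions of what it has seen. We put $\lambda=T/n$.

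SIS based on marginal covariances is one scan. Iterated SIS and orthogonal matching pursuit use one scan per iteration. Proximal gradient descent for the lasso or a concave penalty uses one scan and one probe per step. So does an iterative solver for the HOLP vector $X^\top(XX^\top)^{-1}y$.

A procedure may also read $R$ columns of its choice and search their subsets exhaustively. With $T=n$ it can read all of $X$, so this case covers every statistical procedure.

### 2.2 Barriers to screening

A *profile* is a list $a$ of signal values with $|a_1|\ge\dots\ge|a_s|\ge0$. Let $\mathcal B(a)$ be the set of vectors in $\mathbb R^p$ that carry these values at distinct coordinates and vanish elsewhere. Put
$$v_k=\sigma^2+\sum_{i>k}a_i^2,\qquad F_\lambda(t)=(1-\lambda)(1-1/t)+\lambda\log t\quad(t\ge1).$$

**Definition 2.** For $c>0$, an index $k\in\{0,\dots,s\}$ is a *$c$-barrier* if
$$F_\lambda(v_k/v_l)\le c\mu(l-k)\qquad\text{for all }k<l\le s.\tag{2}$$
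Let $K_\lambda(c)$ be the smallest $c$-barrier, and let $V_\lambda(c)=v_{K_\lambda(c)}$.

The index $s$ is always a barrier, and $V_\lambda(c)$ is nondecreasing in $c$. We also use the increasing convex function
$$f_\lambda(\rho):=F_\lambda\{1/(1-\rho)\}=\rho+\lambda h(1-\rho),\qquad 0\le\rho<1.$$

To interpret (2), suppose that the $k$ largest signals have been removed. The next $l-k$ explain a fraction $\rho=1-v_l/v_k$ of the remaining variance. A scan along the residual supplies about $n\rho/2$ nats of evidence for their locations. Each scan orthogonal to the residual supplies $h(1-\rho)/2$ nats, because its variance along these signals is $1-\rho$. At a $1$-barrier, the total $nf_\lambda(\rho)/2$ never exceeds the $(l-k)\log p$ nats needed to name the locations.

For $\lambda=0$, the first $1$-barrier is the first $k$ with $a_{k+1}^2\le\mu v_k$. For $\lambda=1$, it is the smallest global minimizer of $\log v_k+k\mu$.

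### 2.3 A procedure that reaches the first barrier

The following procedure is designed for independent covariates. First rotate the observations so that $x_0=\|x_0\|e_n$. This preserves the law of $(X,\varepsilon)$ and the cost of every query, and it removes $\theta$ from the first $n-1$ rows. Split these rows into a validation block $I_2$ of size $m=\lceil(ns\log n)^{1/2}\rceil$ and a search block $I_1$.

**Algorithm 1.** *Input:* a sparsity bound $s$, a budget $T$ and a constant $\eta\in(0,1)$.

Read a fixed set $I_0\subset I_1$ of $N=\min(T-s,|I_1|)$ rows, at one scan each. Start from $S=\emptyset$ and repeat the following steps while $|S|<s$.

*Step 1. Scan.* Let $r$ be the least squares residual of $y$ on $X_S$ over $I_1$, extended by zeros. Obtain $g=X^\top r/\|r\|$.

*Step 2. Search.* For $B\subset S^c$ with $1\le|B|\le s$, let $G_B$ be the Gram matrix of the residuals of $X_B$ on $(X_S,y)$ over $I_0$. With $\nu=N-|S|-|B|$, put
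$$\Psi(B)=\|g_B\|^2+\nu\,h\!\left(\frac{\|g_B\|^2}{\nu\,g_B^\top G_B^{-1}g_B}\right).$$
Choose by a fixed rule a set $B$ with
$$\Psi(B)>2(1+\eta)|B|\log p+\eta n,\tag{3}$$
and stop if there is none.

*Step 3. Validate.* Probe the columns in $B$. Let $r'$ be the residual of $y$ on $X_S$ over $I_2$, extended by zeros. Add to $S$ every $k\in B$ with $(X_k^\top r')^2\ge6\|r'\|^2\log n$. Stop if there is none.

*Output:* the final set $\widehat S$ and $\widehat\theta=z^\top y/z^\top x_0$, where $z$ is the residual of $x_0$ on $X_{\widehat S}$. Also return $\widehat v$, the residual sum of squares of $y$ on $(x_0,X_{\widehat S})$ divided by $n$.

This is a $(T,s^2)$-procedure. The estimator $\widehat\theta$ is HOT without its relaxed step, whose population coefficient is zero for independent covariates. The *basic version* takes $N=0$ and drops the second term of $\Psi$. It uses at most $s$ scans and runs in polynomial time, since Step 2 reduces to sorting.

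## 3 Theoretical properties

### 3.1 Lower bound for correlated designs

**Condition 1.** The rows of $X$ are independent $N(0,\Sigma)$. The matrix $\Sigma$ has unit diagonal and eigenvalues in $[1/L,L]$ for a constant $L\ge1$.

**Condition 2.** We have $\log n=o(\log p)$ and $\log p=o(n)$. The positive integers $s$ and $R$ are $p^{o(1)}$.

Condition 1 is the design condition of [12] with standardized covariates. It places no restriction on $s_0$. Condition 2 allows $s$ and $R$ to be any polynomials in $n$.

**Theorem 1.** *Assume Conditions 1 and 2, and fix $c\in(0,1)$. For a profile $a$, which may vary with $n$, put $K=K_\lambda(c)$ and $V=V_\lambda(c)$. Suppose that $V/\sigma^2=p^{o(1)}$. Then there is a prior for $\beta$ on $\mathcal B(a)$ under which the following hold. Both statements are uniform over $\theta$ and over all $(T,R)$-procedures, including those that know $\Sigma$, $\sigma$ and $a$.*

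*(i) If the output is a set of at most $R$ coordinates, then with probability tending to one it contains none of the locations of $a_{K+1},\dots,a_s$.*

*(ii) The output is within $o(1)$ in total variation of a randomized function of $(x_0,\ \theta x_0+\sqrt V\varepsilon_0)$. Here $\varepsilon_0\sim N(0,I_n)$ is independent of $x_0$, and the function does not depend on $\theta$.*

Part (ii) reduces the problem to a one-parameter regression with noise variance $V$. The minimax bound for a normal mean then shows that, for every $z>0$, any estimator produced by a $(T,R)$-procedure satisfies
$$\sup_{\theta,\ \beta\in\mathcal B(a)}\mathbb P\bigl(\sqrt{n/V}\,|\widehat\theta-\theta|>z\bigr)\ge2\Phi(-z)-o(1).\tag{4}$$
Likewise, consider a test of $\theta=0$ by such a procedure, with level $\alpha$ over $\mathcal B(a)$. By the Neyman–Pearson lemma, its worst-case power at $\theta=z\sqrt{V/n}$ is at most $\Phi\{z+\Phi^{-1}(\alpha)\}+o(1)$.

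Neither bound requires the procedure to select variables first. Thus no bias correction within the same budget can recover the lost efficiency.

### 3.2 Matching upper bound for independent covariates

**Theorem 2.** *Let $X$ have independent $N(0,1)$ entries, and let $s\log n=o(n)$ and $T/s\to\infty$. For every $c>1$ there is $\eta>0$ such that Algorithm 1 satisfies*
$$\sqrt{n/\widehat v}\,(\widehat\theta-\theta)\xrightarrow{d}N(0,1),\qquad\mathbb P\{\widehat v\le c\,V_\lambda(c)\}\to1,$$
*uniformly over $\theta$, $\sigma$ and all $\beta$ with at most $s$ nonzero entries. Here $V_\lambda(c)$ is computed from the profile of $\beta$. The basic version needs only $T\ge s$, and it satisfies the same conclusions with $V_0(c)$.*

The two theorems differ only in that $c$ is slightly below or slightly above one. They therefore determine the optimal variance for each profile, except at transitions where $V_\lambda(c)$ jumps at $c=1$.

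### 3.3 Minimax variance and the number of identifiable signals

Taking the worst case over profiles removes this exception.

**Corollary 1.** *Let $\Sigma=I_p$ and assume Conditions 1 and 2, $T\ge s$ and $R\ge s^2$. Suppose that $s\log p/n\to\tau\in(0,\infty)$ and $T/n\to\lambda_*\in[0,1]$. Let $t_*$ solve $F_{\lambda_*}(t_*)=2\tau$, with $t_*=\infty$ if there is no solution. Then for every $z>0$,*
$$\inf_{\widehat\theta}\ \sup_{\theta,\ \|\beta\|_0\le s}\mathbb P\bigl(\sqrt n\,|\widehat\theta-\theta|>\sigma z\bigr)\longrightarrow2\Phi(-z/\sqrt{t_*}),$$
*where the infimum is over $(T,R)$-procedures.*

With $o(n)$ scans, the variance is inflated by $1/(1-2\tau)$ for $\tau<1/2$. For $\tau\ge1/2$, uniform root-$n$ estimation is impossible with that budget. With full access the factor is $e^{2\tau}$. Some values of $t_*$ follow.

| | $\lambda_*=0$ | $\lambda_*=0.1$ | $\lambda_*=0.5$ | $\lambda_*=1$ |
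|---|---|---|---|---|
| $\tau=0.25$ | 2.00 | 1.93 | 1.76 | 1.65 |
| $\tau=0.4$ | 5.00 | 3.84 | 2.66 | 2.23 |
| $\tau=1$ | $\infty$ | $6.0\times10^4$ | 21.1 | 7.39 |

We now return to the setting of [12]. Let $\sigma$ be fixed and let $\log p\asymp n^\xi$ with $0<\xi<1$. A signal is called identifiable there if its size is at least $c_1n^{-\kappa}$, for fixed $c_1>0$ and $\kappa<(1-\xi)/2$. Define
$$s^*(T)=\frac{n+(1-\xi-2\kappa)\,T\log n}{2\log p}.$$

**Corollary 2.** *In this setting, consider the vectors $\beta$ with $s$ identifiable signals and no other nonzero entries. Fix $\epsilon\in(0,1)$.*

*(i) Let $(1+\epsilon)s^*(T)\le s\le n$, let $R=p^{o(1)}$, and assume Condition 1. There is a prior on this class under which any set of at most $R$ coordinates returned by a $(T,R)$-procedure misses every signal with probability tending to one. No $(T,R)$-procedure estimates $\theta$ at the rate $n^{-1/2}$ uniformly over the class.*

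*(ii) Let $s\le(1-\epsilon)s^*(T)$ and $T>s$, and assume Condition 1 with $\Sigma=I_p$. Some $(T,s^2+s)$-procedure recovers the support with probability tending to one, uniformly over the class. Exact orthogonalization then gives $\sqrt n(\widehat\theta-\theta)\xrightarrow{d}N(0,\sigma^2)$.*

The main theorem of [12] assumes that a suitable pre-screened set is given, and Corollary 2 does not contradict it. The corollary shows when such a set can be guaranteed from a screening sample of size $n$.

With $o(n/\log n)$ scans, the range $s_1=o(n/\log p)$ extends to $(1-\epsilon)n/(2\log p)$ for independent covariates. It cannot extend beyond $(1+\epsilon)n/(2\log p)$ for any covariance in Condition 1. Full access to the sample gains only a factor of order $\log n$. The rest of the range $s_1=o(n/s_0)$ requires outside information or further assumptions on the signals.

## 4 Discussions

We have shown that, once $s\log p$ is comparable with $n$, whether a signal can be screened depends on the whole profile and on the number of scans. Signals beyond the first barrier act as noise, even when each is far above $\sigma\sqrt{\log p/n}$.

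The results have four limits.

- The lower bound covers correlated designs, but we prove attainability only for independent covariates.
- For $p$ polynomial in $n$, we do not determine the trade-off.
- The budget measures access to the design and not running time. For $N>0$, Step 2 of Algorithm 1 is an exhaustive search.
- Statistics that are nonlinear in the columns, such as distance correlation, are covered only by the case $T=n$.

# E-companion

## A Proofs of main results

### A.1 Lemmas

Lemmas 1 and 2 are stated under the assumptions of Theorem 1. Put
$$A=nsRV/\sigma^2=p^{o(1)},\qquad\gamma=(1-c)/6,\qquad N_0=\min(T,n-1).$$
Let $d=s-K$, and let $b_k=a_{K+k}/\sqrt V$ for $k\in[d]$. For $B\subset[d]$, put $\rho_B=\sum_{k\in B}b_k^2$. Since $\rho_B\le1-v_{K+|B|}/V$, inequality (2) gives
$$nf_\lambda(\rho_B)\le2c|B|\log p,\qquad1-\rho_B\ge\sigma^2/V.\tag{A.1}$$
Take $d$ disjoint blocks of $M=p^{1-o(1)}$ coordinates each. Draw $J_k$ uniformly from the $k$th block, independently over $k$. Set $b=\sum_kb_ke_{J_k}$ and $\Gamma=I_p-bb^\top$. A set *hits* $J$ if it contains some $J_k$.

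**Lemma 1.** *Let $q^2\le(1+\gamma)n$. Given $J$, let $\zeta_0\sim N(qb,\Gamma)$ and $\zeta_1,\dots,\zeta_{N_0}\sim N(0,\Gamma)$ be independent. The following hold uniformly in $q$.*

*(i) The array $\zeta=(\zeta_0,\dots,\zeta_{N_0})$ is within $o(1)$ in total variation of a standard Gaussian array.*

*(ii) Any set of $p^{o(1)}$ coordinates computed from $\zeta$ and independent randomness hits $J$ with probability $o(1)$.*

**Lemma 2.** *Let $X$ have independent $N(0,1)$ entries, and let $y=\sqrt VXb+\varepsilon$. Consider a procedure that sees $y$ and makes $T$ scans and $R+1$ probes. There is a simulator that computes, from $(y,\zeta)$ and independent randomness, a transcript and a set $H$ with $|H|\le2A^{11}$. It has the following properties.*

*(i) If $\zeta$ is standard Gaussian and independent of $y$, the transcript has the law of a run in which $X$ is independent of $y$.*

*(ii) Suppose that, given $(J,y)$, the array $\zeta$ is as in Lemma 1 with $q=\|y\|/\sqrt V$. Then the joint law of $J$ and the transcript is within $O(1/A)+\mathbb P(H\text{ hits }J)$ in total variation of the true one.*

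Lemmas 3 and 4 are stated under the assumptions of Theorem 2. Relabel the coordinates so that $\beta=(a_1,\dots,a_s,0,\dots,0)$, and put $v(S)=\sigma^2+\|\beta_{S^c}\|^2$.

**Lemma 3.** *Let $c>1$, $S\subset[s]$ and $v(S)>\sqrt c\,V_\lambda(c)$. Then there is $B\subset[s]\setminus S$ for which $t=v(S)/v(S\cup B)$ satisfies $t>\sqrt c$ and $F_\lambda(t)\ge\sqrt c\,\mu|B|$.*

**Lemma 4.** *With probability tending to one, the following hold simultaneously for all $S\subset[s]$ and $B\subset S^c$ with $1\le|B|\le s$. Write $\rho=\|\beta_B\|^2/v(S)$.*

*(i) If $\rho\le\eta/8$, then (3) fails.*

*(ii) If $\rho>\eta/8$, then some $k\in B\cap[s]$ passes Step 3.*

*(iii) If $\rho>\eta/8$ and $B\subset[s]$, then $\Psi(B)=(1+o(1))\,nf_\lambda(\rho)$ uniformly. For the basic version this holds with $\lambda=0$.*

### A.2 Proof of Theorem 1

*Part 1: Choice of the prior.* We use the paving theorem [14, Theorem 6.1]. It states that, for a symmetric matrix $D$ with zero diagonal and $0<\epsilon<1$, the indices can be split into at most $\lceil(6/\epsilon)^4\rceil$ sets $I$ with $\|D_{II}\|\le\epsilon\|D\|$.

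Apply this to $D=\Sigma-I_p$ with $\epsilon=1/(LA)$. The largest set $I$ has $p^{1-o(1)}$ elements, and $\Sigma_{II}$ is within $1/A$ of the identity in operator norm. Choose $s$ disjoint blocks of size $M=\lfloor|I|/s\rfloor$ in $I$. Place each $a_k$ uniformly and independently in the $k$th block. Write $\beta=\beta'+\sqrt Vb$, where $\beta'$ carries $a_1,\dots,a_K$.

*Part 2: Reduction to independent covariates.* A block Cholesky factorization gives $\Sigma=C^\top C$ with $C_{II}=\Sigma_{II}^{1/2}$ and $C_{I^cI}=0$. The matrix $\widetilde X=XC^{-1}$ has independent standard entries. A scan or probe of $X$ costs one scan or probe of $\widetilde X$.

Since $b$ is supported on $I$, we have $\|Cb-b\|\le1/A$. Given $\beta$, replacing $\widetilde XCb$ by $\widetilde Xb$ in (1) therefore changes the law of the data by at most $nV/(2\sigma^2A^2)\le1/A$ in Kullback–Leibler divergence. By Pinsker's inequality we may assume that
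$$y=\theta x_0+\widetilde XC\beta'+\widetilde y,\qquad\widetilde y=\sqrt V\widetilde Xb+\varepsilon .$$
For fixed $\theta$, the given procedure is now a randomized procedure on $(\widetilde y,\widetilde X)$. It draws $x_0$ and $\beta'$ itself and spends one extra probe to form $y$.

*Part 3: Conclusion.* Since $\|b\|$ is constant, $\widetilde y\sim N(0,VI_n)$ is independent of $J$. With probability tending to one, $\|\widetilde y\|^2/V\le(1+\gamma)n$. Condition on such a $\widetilde y$ and run the simulator of Lemma 2.

By Lemma 1(ii), the union of $H$ and the simulated output set hits $J$ with probability $o(1)$. Lemma 2(ii) then gives part (i). It also shows that the true and simulated transcripts are within $o(1)$ in total variation.

By Lemmas 1(i) and 2(i), the simulated transcript is in turn within $o(1)$ of a run in which $\widetilde X$ is independent of $\widetilde y$. Such a run can be generated from $(x_0,\theta x_0+\widetilde y)$ without knowing $\theta$, by drawing $\widetilde X$ and $\beta'$ afresh. This proves part (ii). None of the error bounds depends on $\theta$ or on the procedure. ∎

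### A.3 Proof of Theorem 2

Choose $\eta>0$ with
$$(1+\eta)c^{-1/2}+\eta/(1-c^{-1/2})<1.\tag{A.2}$$

*Part 1: The selected set lies in $[s]$.* Consider a modified algorithm that never adds a coordinate outside $[s]$. Its whole run is independent of the entries of $X_{[s]^c}$ in $I_2$. Each statistic $X_k^\top r'/\|r'\|$ that it examines with $k\notin[s]$ is therefore standard normal.

There are at most $s^2\le n^2$ such statistics, and each passes Step 3 with probability at most $2n^{-3}$. With probability tending to one, the two algorithms agree and $\widehat S\subset[s]$.

*Part 2: The residual variance.* Work also on the event of Lemma 4. By its parts (i) and (ii), the algorithm never stops in Step 3. Hence either $\widehat S=[s]$, or no set satisfies (3) at $\widehat S$.

Suppose that $v(\widehat S)>\sqrt c\,V_\lambda(c)$. Take $B$ and $t$ from Lemma 3. Then $F_\lambda(t)\ge\rho=1-1/t>1-c^{-1/2}>\eta/8$, so Lemma 4(iii) gives $\Psi(B)=(1+o(1))nF_\lambda(t)$. The right side of (3) is at most $nF_\lambda(t)$ times the left side of (A.2). Thus $B$ satisfies (3) for large $n$, a contradiction. We conclude that $v(\widehat S)\le\sqrt c\,V_\lambda(c)$.

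*Part 3: Normality.* The singular values of a $k\times l$ standard Gaussian matrix, $l\le k$, lie within $\sqrt l+x$ of $\sqrt k$ with probability at least $1-2e^{-x^2/2}$ [21, Corollary 5.35]. Hence there is an event $\mathcal E$ of probability tending to one on which
$$\bigl\||I|^{-1}Y_I^\top Y_I-I_{s+1}\bigr\|=o(1),\qquad Y=(X_{[s]},\varepsilon/\sigma).\tag{A.3}$$
Here $Y_I$ keeps the rows in $I$, and $I$ is any of $I_0$, $I_1$, $I_2$ and $[n-1]$. For the basic version we omit $I_0$.

Let $\widehat\beta$ be the least squares fit on $\widehat S$ from the first $n-1$ rows. By (A.3), empirical and population squared errors agree up to a factor $1+o(1)$ for all coefficient vectors supported on $[s]$. So both $\widehat v$ and $\sigma^2+\|\widehat\beta-\beta\|^2$ equal $(1+o(1))v(\widehat S)$.

Because $x_0=\|x_0\|e_n$,
$$\|x_0\|(\widehat\theta-\theta)=e_n^\top X(\beta-\widehat\beta)+\varepsilon_n .$$
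The last row is independent of $\widehat\beta$. Given the other rows, the right side is exactly $N(0,\sigma^2+\|\widehat\beta-\beta\|^2)$. Since $\|x_0\|^2/n\to1$ in probability, the theorem follows. ∎

### A.4 Proofs of Corollaries 1 and 2

For a profile with $s$ equal entries, convexity of $f_\lambda$ gives $F_\lambda(v_0/v_l)\le(l/s)F_\lambda(v_0/\sigma^2)$. For such a profile,
$$K_\lambda(c)=0\quad\text{whenever}\quad F_\lambda(v_0/\sigma^2)\le c\mu s.\tag{A.4}$$

*Corollary 1.* Fix $1<t<t_*$ and take equal entries with $v_0=t\sigma^2$. Since $\mu s\to2\tau$, (A.4) applies with some fixed $c<1$ for large $n$. Use (4) and let $t\uparrow t_*$ to obtain the lower bound.

For the upper bound we may assume $t_*<\infty$. Taking $l=s$ in (2) gives $F_\lambda\{V_\lambda(c)/\sigma^2\}\le c\mu s$ for every profile. Apply Theorem 2, using the basic version if $\lambda_*=0$, and let $c\downarrow1$.

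*Corollary 2.* Put
$$\psi(x)=\frac{F_\lambda(1+xc_1^2n^{-2\kappa}/\sigma^2)}{\mu x}.$$
This function is decreasing, because $F_\lambda$ is concave and $F_\lambda(1)=0$. We have $s^*(T)n^{-2\kappa}=n^{1-\xi-2\kappa+o(1)}$. Therefore $\psi\{u\,s^*(T)\}\to1/u$ for each fixed $u>0$.

In case (i), $\psi(s)\le c$ for some fixed $c<1$ and large $n$. Take all signals equal to $c_1n^{-\kappa}$. By (A.4), $K=0$ and $V=v_0$, which tends to infinity and is at most polynomial in $n$. Theorem 1(i) and (4) give the two claims.

In case (ii), there is a fixed $c>1$ with $\psi(s-k)>c$ for all $k<s$ and large $n$. Thus (2) fails at $l=s$ for every $k<s$, and $V_\lambda(c)=\sigma^2$. If $T\le s\log n$, then $s^*(T)\sim s^*(0)$ and we use the basic version. Otherwise $T/s>\log n$ and we use Algorithm 1.

Before running it, set aside one scan and a set $I_3$ of $\lceil n/\log n\rceil$ of the first $n-1$ rotated rows. This changes $s^*(T)$ by a factor $1+o(1)$. The proof of Theorem 2 gives $\|\widehat\beta-\beta\|=O_{\mathbb P}(1)$. Use the remaining scan to compute
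$$\widehat\beta+|I_3|^{-1}\sum_{i\in I_3}X^\top e_i\,(y_i-e_i^\top X\widehat\beta).$$
By Bernstein's inequality and a union bound, this differs from $\beta$ in maximum norm by $O_{\mathbb P}\{(\log p\log n/n)^{1/2}\}=o_{\mathbb P}(n^{-\kappa})$. Its $s$ largest entries in absolute value therefore identify the support with probability tending to one. Probe those columns. Least squares on the true support has the stated limit, since $s=o(n)$. ∎

## B Additional technical details

### B.1 Proof of Lemma 1

We adapt the resolvability argument for multiple-access channels [19], with a fractional moment as in [9].

For $B\subset[d]$, let $\Lambda_B(J)$ be the density, relative to the standard Gaussian law, of the coordinates $(J_k)_{k\in B}$ of $\zeta$ given $J$. The density of $\zeta$ is $\mathcal L=\mathbb E_{J'}\Lambda_{[d]}(J')$, where $J'$ is an independent copy of $J$. Write $\mathcal L=\mathcal L_0+\mathcal L_1$, where $\mathcal L_1$ collects those $J'$ that agree with $J$ in at least one block.

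Let $\mathcal G$ be the $\sigma$-field generated by $J$ and the coordinates of $\zeta$ at $J$. Given $\mathcal G$, all other coordinates are standard Gaussian. If $J'$ agrees with $J$ exactly on $B$, integrating them out gives $\mathbb E\{\Lambda_{[d]}(J')\mid\mathcal G\}=\Lambda_B(J)$. Hence
$$\mathbb E(\mathcal L_0\mid\mathcal G)\le1,\qquad\mathbb E(\mathcal L_1\mid\mathcal G)\le\Omega:=\sum_{B\ne\emptyset}M^{-|B|}\Lambda_B(J).$$

Fix $B$ and write $\rho=\rho_B$. On these coordinates, each $\zeta_i$ differs from a standard Gaussian in one direction only. In that direction its variance is $1-\rho$. Its mean is $q\sqrt\rho$ for $i=0$ and zero otherwise. A Gaussian integral gives
$$\log\mathbb E\Lambda_B(J)^\gamma=\frac{\gamma(1+\gamma)q^2\rho}{2(1+\gamma\rho)}-\frac{N_0+1}{2}\bigl\{\gamma\log(1-\rho)+\log(1+\gamma\rho)\bigr\}.$$
We use $\log(1+\gamma\rho)\ge\gamma\rho-\gamma^2\rho$ and $(1+\gamma)^2\le1+3\gamma$. For large $n$ we also have
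$$h(1-\rho)\le-\rho\log(1-\rho)\le\rho\log(V/\sigma^2)\le\gamma n\rho .$$
Together with $N_0\le T$, $N_0+1\le n$ and (A.1), these bounds give
$$\begin{aligned}\log\mathbb E\Lambda_B(J)^\gamma&\le\frac\gamma2\bigl\{n\rho+Th(1-\rho)+5\gamma n\rho\bigr\}\\&\le\frac\gamma2(1+5\gamma)nf_\lambda(\rho)\le\gamma(1-\gamma)|B|\log p .\end{aligned}$$
The last step uses $(1+5\gamma)c\le1-\gamma$. Since $x\mapsto x^\gamma$ is subadditive,
$$\mathbb E\Omega^\gamma\le\sum_{k\ge1}\bigl(sM^{-\gamma}p^{\gamma(1-\gamma)}\bigr)^k=p^{-\gamma^2+o(1)}.$$

By Jensen's inequality, $\mathbb E\log\mathcal L\le\mathbb E\log(1+\Omega)\le\gamma^{-1}\mathbb E\Omega^\gamma\to0$. Pinsker's inequality gives (i).

For (ii), let $\pi_k$ be the posterior distribution of $J_k$ given $\zeta$. At the true location, $\pi_k(J_k)\le\mathcal L_1/\mathcal L$. Since $\mathbb E\mathcal L_1^\gamma\le\mathbb E\Omega^\gamma$, Markov's inequality gives $\mathbb P(\mathcal L_1>p^{-\gamma/2})\to0$. Since $\mathcal L$ is the density of $\zeta$, we have $\mathbb P(\mathcal L<p^{-\gamma/4})\le p^{-\gamma/4}$.

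Thus $\max_k\pi_k(J_k)\le p^{-\gamma/4}$ with probability tending to one. For a set $H$ as in (ii), conditioning on $\zeta$ and the independent randomness gives
$$\sum_k\mathbb P\bigl\{J_k\in H,\ \pi_k(J_k)\le p^{-\gamma/4}\bigr\}\le s\,p^{o(1)}p^{-\gamma/4}\to0 .$$
This proves (ii). ∎

### B.2 Proof of Lemma 2

We use Gaussian conditioning on adaptive queries, as in [18]. The additional point is that probes carry almost no information until they concentrate on a signal coordinate.

*Part 1: The true answers.* Condition on $J$, $y$ and the random seed of the procedure. The rows of $X$ are then independent $N(y_ib/\sqrt V,\Gamma)$. Grant a free first scan along $u_0=y/\|y\|$. Its answer has the law of $\zeta_0$.

Let $\mathcal U\ni u_0$ and $\mathcal W$ be the spans of the scans and probes made so far. By linearity, we may assume that each new scan is a unit vector orthogonal to $\mathcal U$ and each new probe is a unit vector orthogonal to $\mathcal W$. At most $N_0$ further scans are needed.

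The transcript determines $P_{\mathcal U}X$ and $XP_{\mathcal W}$. Put
$$Z=P_{\mathcal U}^\perp XP_{\mathcal W},\qquad b'=P_{\mathcal W}b,\qquad b''=b-b',\qquad\varrho=\|b'\|^2.$$
Each query is a function of the past. By induction, the conditional law of $X$ is therefore the same as if $\mathcal U$ and $\mathcal W$ had been fixed in advance. In an orthonormal basis of $\mathcal U^\perp$, its rows are independent $N(0,\Gamma)$ vectors conditioned on their components in $\mathcal W$. The new part of the answer to a scan $u$ or a probe $w$ thus has conditional law
$$P_{\mathcal W}^\perp X^\top u\sim N\Bigl(-\frac{u^\top Zb'}{1-\varrho}\,b'',\ P_{\mathcal W}^\perp-\frac{b''b''^\top}{1-\varrho}\Bigr),\tag{B.1}$$
$$P_{\mathcal U}^\perp Xw\sim N\Bigl(-\frac{w^\top b}{1-\varrho}\,Zb',\ \Bigl\{1-\frac{(w^\top b)^2}{1-\varrho}\Bigr\}P_{\mathcal U}^\perp\Bigr).\tag{B.2}$$

*Part 2: The simulator.* Answer the free scan by $\zeta_0$. For the new part of the $i$th further scan, use $P_{\mathcal W}^\perp\zeta_i$. For the new part of the $i$th probe, use $P_{\mathcal U}^\perp\chi_i$, where the $\chi_i$ are independent $N(0,I_n)$. The remaining part of each answer is computed from the earlier answers.

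If $\zeta$ is standard Gaussian, these answers have the laws (B.1) and (B.2) with $b=0$. This proves (i).

For a subspace $\mathcal W$, let $H(\mathcal W)=\{i:\|P_{\mathcal W}e_i\|>A^{-5}\}$. The simulator returns $H=H(\mathcal W)$ for the final probe space. Since $\sum_i\|P_{\mathcal W}e_i\|^2\le R+1$, we have $|H|\le2A^{11}$.

At all times in the simulation, $\|Z\|_F^2\le\sum_i\|\chi_i\|^2$. By Markov's inequality, the probability that $\|Z\|_F$ ever exceeds $A$ is at most $n(R+1)/A^2\le2/A$.

*Part 3: Coupling.* Call a pending query *safe* if $\|Z\|_F\le A$ and $H(\mathcal W^+)$ does not hit $J$. Here $\mathcal W^+$ is $\mathcal W$ enlarged by the pending query, if that query is a probe. At a safe query,
$$\|P_{\mathcal W^+}b\|\le A^{-5}\|b\|_1\le A^{-4}.$$

For a scan, the simulated answer has conditional law $N(0,P_{\mathcal W}^\perp-b''b''^\top)$. It differs from (B.1) only along $b''$. In that direction the means differ by at most $2A^{-3}$ and the variances by at most $2A^{-8}$. The simulated variance is at least $\sigma^2/V\ge1/A$. The total variation distance is therefore $O(A^{-2})$.

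For a probe, the mean in (B.2) has norm at most $2A^{-7}$. Its variance differs from one by at most $2A^{-8}$, in at most $n\le A$ directions. The distance is again $O(A^{-2})$.

Couple the two runs optimally at each safe query. There are at most $3A$ queries, so the runs separate at a safe query with probability $O(1/A)$. The simulation meets an unsafe query with probability at most $2/A+\mathbb P(H\text{ hits }J)$. This proves (ii). ∎

### B.3 Proof of Lemma 3

Write $F=F_\lambda$. It is increasing, $F(t)\le\log t$, and $F(tt')\le F(t)+F(t')$ for $t,t'\ge1$.

Start from $k_0=0$. While $k_i<K_\lambda(c)$, let $k_{i+1}$ be the least $l$ for which (2) fails at $k=k_i$. Put $S_i=S\cup[k_i]$ and $t_i=v(S)/v(S_i)$. We claim that
$$F(t_{i+1}/t_i)\ge c\mu|S_{i+1}\setminus S_i|.\tag{B.3}$$

This is clear if $S_{i+1}=S_i$. Otherwise $D=S_i\cap[k_{i+1}]$ contains $[k_i]$ and has fewer than $k_{i+1}$ elements. Since $v(D)\ge v_{|D|}$, minimality of $k_{i+1}$ gives $F\{v_{k_i}/v(D)\}\le c\mu(|D|-k_i)$. By subadditivity,
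$$F\{v(D)/v_{k_{i+1}}\}\ge c\mu(k_{i+1}-|D|)=c\mu|S_{i+1}\setminus S_i|.$$
The ratio $t_{i+1}/t_i=v(S_i)/v(S_{i+1})$ is obtained from $v(D)/v_{k_{i+1}}$ by subtracting the same nonnegative amount from numerator and denominator. It is therefore at least as large, and (B.3) follows.

We have $t_0=1$, and the last $t_i$ is at least $v(S)/V_\lambda(c)>\sqrt c$. Take the first $i$ with $t:=t_{i+1}>\sqrt c$, and let $B=S_{i+1}\setminus S$. Summing (B.3) and using $1+\log t_i\le t_i\le\sqrt c$ gives
$$c\mu|B|\le\log t_i+F(t/t_i)=\lambda\log t+(1-\lambda)(\log t_i+1-t_i/t)\le\sqrt c\,F(t).$$
Dividing by $\sqrt c$ completes the proof. ∎

### B.4 Proof of Lemma 4

Work on the event $\mathcal E$ of (A.3), and put $\bar b=\beta_B/\sqrt{v(S)}$, so that $\|\bar b\|^2=\rho$.

*Parts (ii) and (iii).* For $B\subset[s]$, (A.3) gives $\|g_B/\sqrt n-\bar b\|=o(1)$ uniformly. For general $B$, the same argument on $I_2$ gives
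$$\sum_{k\in B\cap[s]}(X_k^\top r')^2/\|r'\|^2=m\{\rho+o(1)\}.$$
Since $m/(s\log n)\to\infty$, part (ii) follows.

For (iii), $u^\top G_Bu$ is the least squared distance, over $I_0$, from $X_Bu$ to the span of $(X_S,y)$. By (A.3), uniformly in $u$,
$$u^\top G_Bu=(1+o(1))\,N\,u^\top(I-\bar b\bar b^\top)u.$$
The unit vector $w=g_B/\|g_B\|$ satisfies $(w^\top\bar b)^2=(1+o(1))\rho$. Hence
$$Nw^\top G_B^{-1}w=(1+o(1))\Bigl\{1+\frac{(w^\top\bar b)^2}{1-\rho}\Bigr\}=\frac{1+o(1)}{1-\rho}.$$
Because $\nu\sim N\sim T$, we obtain $\Psi(B)=n\rho+(1+o(1))Th(1-\rho)+o(n)$. This is (iii). For the basic version the second term is absent.

*Part (i).* Fix $S$ and $B$ with $\rho\le\eta/8$, and consider the rows in $I_1$. Let $\mathbb Q$ be the law under which $(X_S,y)$ keeps its distribution and $X_B$ is an independent standard Gaussian matrix.

For any set $D$, put $\bar r_D=(y-X_D\beta_D)/\sqrt{v(D)}$. The density of the true law of $(X_S,X_B,y)$ relative to $\mathbb Q$ is
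$$(1-\rho)^{-|I_1|/2}\exp\bigl\{(\|\bar r_S\|^2-\|\bar r_{S\cup B}\|^2)/2\bigr\}.$$
On $\mathcal E$, both squared norms are $n+o(n)$. The density is then at most $e^{\eta n/8+o(n)}$.

Under $\mathbb Q$, condition on $(X_S,y)$. The vector $g_B$ is standard Gaussian. The matrix $G_B$ depends only on the components of $X_B$ in a subspace of dimension $N-|S|-1$ that is orthogonal to $r$. It is therefore a standard Wishart matrix independent of $g_B$. Consequently $\|g_B\|^2/(g_B^\top G_B^{-1}g_B)$ is $\chi^2_\nu$ and independent of $g_B$.

The Chernoff bound gives $\mathbb Q\{\nu h(\chi^2_\nu/\nu)>x\}\le2e^{-x/2}$. With $u=1/(1+\eta)$, it follows for either version of the algorithm that
$$\mathbb E_{\mathbb Q}\,e^{u\Psi(B)/2}\le2(1-u)^{-|B|/2-1}=e^{O(s)}.$$
By Markov's inequality, (3) has $\mathbb Q$-probability at most $p^{-|B|}e^{-\eta n/4+O(s)}$. Under the true law, the probability that $\mathcal E$ and (3) both hold is thus at most $p^{-|B|}e^{-\eta n/8+o(n)}$.

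There are at most $2^s=e^{o(n)}$ sets $S$, and $\sum_Bp^{-|B|}\le e$. A union bound completes the proof. ∎
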